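# Noise Amplification in Quantile-Composited Feature Screening

Claude

*Autonomous unpublished manuscript*

**Abstract:** Several screening indices for a categorical response composite a chi-square statistic over the quantile levels of a continuous predictor. This paper asks whether such an index can prefer a noisy copy of a predictor to the predictor itself, and by how much. We consider population values and independent, order-preserving noise, such as additive measurement error, and obtain three results. (1) We characterize the continuous, positively homogeneous compositing rules that noise never increases, for any number of classes. Among rules that treat all levels alike, only nonnegative multiples of the maximum qualify. (2) Noise can raise the mean–variance index, normalized as Chatterjee's coefficient $\xi$, to at most $\frac32\xi^{2/3}$. The constant is best possible, and for two classes we find the exact attainable region. (3) For $K$ classes of comparable size, the untrimmed self-weighted index of Chen and Lu can be raised from $\delta\le1/2$ to order $(\kappa\delta^2)^{1/3}/\log\kappa$, where $\kappa=\min(K,\delta^{-2})$, and no further. If $\delta\to0$ and $K\delta^2\to\infty$, the worst case is $(1+o(1))/\log(1/\delta)$. We also give a corrected index that noise cannot increase.

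**Keywords:** feature screening; quantile-composited; measurement error; Chatterjee's correlation; least concave majorant

**MSC:** 62H20; 62H30

## 1. Introduction

Ultrahigh-dimensional studies often contain many imperfect measurements of the same quantity, such as several probes for one gene. Since the work of Fan and Lv [1], a standard first step has been to rank predictors by a marginal index and discard most of them. One would like a predictor to be ranked above its degraded copies, which carry no additional information.

For a categorical response, the available rank-based indices include the Kolmogorov filter of Mai and Zou [2] and the mean–variance index of Cui et al. [3]. Chen and Lu [4] proposed quantile-composited screening (QCS). They compute the Pearson divergence $Q(\tau)$ between the response and the predictor dichotomized at its $\tau$-th quantile, and then average over $\tau$ with a weight. The weight $\tau(1-\tau)$ gives the mean–variance index, which is one sixth of the coefficient $\xi$ of Dette et al. [5] and Chatterjee [6]. The flat weight gives the population $K$-sample Anderson–Darling functional [7], which is also the integrated $R^2$ of Azadkia and Roudaki [8]. Chen and Lu prefer a weight proportional to $Q(\tau)$ itself. One can also maximize over $\tau$, as in Miller and Siegmund [9].

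The closest work on the effect of noise is that of Ansari and Fuchs [10]. They show that $\xi$ and related measures obey a data processing inequality in the conditioning variable, which here is the class label. They also show that these measures do not increase with $s$ in continuous models $X=f(Y)+s\varepsilon$, and give a discrete counterexample that works through the normalization. These results do not cover the addition of a further independent error to $X$. In signal detection, it is known that noise can improve a fixed suboptimal detector [11], and that randomized thresholds attain the convex hull of the ROC curve [12]. That mechanism underlies our Lemma 1. Drnovšek et al. [13] found exact bounds for a function equivalent to $Q$, given its value at one point.

In this paper, we ask which ways of compositing $Q(\tau)$ can be increased by noise, and how large the increase can be. To our knowledge, neither question has been studied. First, every fixed weight and the self-weight can be increased, and we identify all continuous homogeneous rules that cannot. Secondly, the mean–variance and flat weights obey a two-thirds power law that does not depend on the number of classes. Thirdly, self-weighting has no such protection: with many equiprobable classes, a predictor with untrimmed QCS index at most $\delta$ can have a noisy copy with index about $1/\log(1/\delta)$.

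Section 2 contains the setting, the main theorems and two extensions. Section 3 gives a numerical example, and Section 4 concludes. The proofs are collected in Appendix A.

## 2. Screening Indices under Noise

Let $Y\in\{1,\dots,K\}$ have probabilities $\pi_k>0$, where $K\ge2$. Let the predictor $X$ have a continuous distribution function $F$ and class-conditional distribution functions $F_k$. Put $U=F(X)$ and $G_k(\tau)=P(U\le\tau\mid Y=k)$, so that $\sum_k\pi_kG_k(\tau)=\tau$. With $\|z\|^2=\sum_k\pi_kz_k^2$, define
$$d(\tau)=(G_k(\tau)-\tau)_{k\le K},\qquad \sigma=\|d\|,\qquad V=\sigma^2,\qquad \theta(\tau)=\tau(1-\tau).$$
We call $d$ the *curve* of $X$. Every Lipschitz $d$ with $d(0)=d(1)=0$, $\sum_k\pi_kd_k=0$ and $d_k'\ge-1$ is the curve of some predictor.

The quantity in Equation (2) of [4] is the *profile* $Q=V/\theta$. We study the indices
$$\xi=6\int_0^1V,\qquad \nu=\int_0^1Q,\qquad L=\int_0^1Q^2\Big/\int_0^1Q,\tag{1}$$
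with $0/0=0$. Thus, $L$ is the QCS index with trimming parameter $\alpha=0$.

A *noisy copy* of $X$ is a variable $\tilde X=g(X,\varepsilon)$ with a continuous distribution function, where $\varepsilon$ is independent of $(X,Y)$ and $g$ is nondecreasing in its first argument. This covers additive error, positive multiplicative error and random replacement by an outlier. A tilde marks the quantities belonging to $\tilde X$. Throughout, $Z$ is an independent standard normal variable, and $\bar\sigma$ is the least concave majorant of $\sigma$.

**Lemma 1.** *The following statements hold.*

*(1) Every noisy copy satisfies $\tilde\sigma\le\bar\sigma$.*

*(2) Let $\mathcal I$ be a finite family of disjoint open subintervals of $(0,1)$, and let $d^{\mathcal I}$ be obtained from $d$ by linear interpolation across each of them. There are predictors $X_N$, all with curve $d$, such that the curves and profiles of $X_N+Z$ converge uniformly to $d^{\mathcal I}$ and $\|d^{\mathcal I}\|^2/\theta$.*

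We refer to the operation in (2) as *pooling* the intervals.

### 2.1. Theoretical Properties

Let $\mathcal Q$ be the set of continuous functions $Q:[0,1]\to[0,\infty)$ that vanish at both endpoints. It contains every profile. For $Q\in\mathcal Q$, put $\sigma=\sqrt{\theta Q}$ and define the *hull* $\bar Q=\bar\sigma^2/\theta$.

A *rule* is a map $\Phi:\mathcal Q\to\mathbb R$ that is continuous in the uniform norm and satisfies $\Phi(cQ)=c\Phi(Q)$ for $c>0$. We do not assume that it is monotone. A rule is *noise-proof* if $\Phi(\tilde Q)\le\Phi(Q)$ for every $K$, every law of $(X,Y)$ and every noisy copy.

**Theorem 1.** *For a rule $\Phi$, the following are equivalent:*

*(a) $\Phi$ is noise-proof;*

*(b) $\Phi(\tilde Q)\le\Phi(Q)$ whenever there are three equiprobable classes and $\tilde X=X+Z$;*

*(c) $\Phi(Q_1)\le\Phi(Q_2)$ for all $Q_1,Q_2\in\mathcal Q$ with $\bar Q_1\le\bar Q_2$.*

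**Corollary 1.** *(1) For every probability measure $w$ on $(0,1)$, neither $\int Q\,dw$ nor $\int Q^2dw/\int Q\,dw$ is noise-proof. This includes all trimmed and grid versions of QCS.*

*(2) A rule that depends only on the distribution of $Q(\tau)$ under uniform $\tau$ is noise-proof if and only if it equals $c\max Q$ for some $c\ge0$.*

*(3) If a rule $\Phi$ is nondecreasing, then $Q\mapsto\Phi(\bar Q)$ is the smallest noise-proof rule that is at least $\Phi$.*

We next measure the possible increase. Define $\psi$ on $[0,1/2]$ by
$$\psi\Big(8h^3-\tfrac12(4h-1)_+^3\Big)=6h^2-8h^3,\qquad 0\le h\le\tfrac12 .\tag{2}$$
In particular, $\psi(x)=\frac32x^{2/3}-x$ for $x\le1/8$.

**Theorem 2.** *(1) For $K=2$ and fixed $\pi_1,\pi_2$, the closure of the set of attainable pairs $(\xi,\tilde\xi)$ is*
$$\{4\pi_1\pi_2(x,y):\ 0\le x\le 1/2,\ 0\le y\le\psi(x)\}.$$
*In particular, the supremum of $\tilde\xi-\xi$ is $\pi_1\pi_2/2$.*

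*(2) For every $K$ and all class probabilities,*
$$\tilde\xi\le\tfrac32\,\xi^{2/3}\qquad\text{and}\qquad\tilde\nu\le18\,\nu^{2/3}.$$
*Neither exponent can be increased, and the constant $3/2$ cannot be decreased.*

For the self-weighted index, we use the lower bound from the balance condition in [4].

(C1): $\pi_k\ge c_1/K$ for all $k$, where $c_1\in(0,1]$ is a constant.

Let $\Lambda_K(\delta)$ be the supremum of $\tilde L$ over all $K$-class laws that satisfy (C1) and $L\le\delta$, and over all noisy copies.

**Theorem 3.** *(1) For $K\ge2$, $0<\delta\le1/2$ and $\kappa=\min(K,\delta^{-2})$,*
$$c\,\frac{(\kappa\delta^2)^{1/3}}{\log\kappa}\le\Lambda_K(\delta)\le C\,\frac{(\kappa\delta^2)^{1/3}}{\log\kappa},$$
*where $c>0$ is absolute and $C$ depends only on $c_1$.*

*(2) If $\delta\to0$ and $K\delta^2\to\infty$, then $\Lambda_K(\delta)\log(1/\delta)\to1$.*

**Remark 1.**

1. All lower bounds above use only $\tilde X=X+Z$, with a suitable marginal law for $X$.
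2. Self-weighting fails in a way of its own. A weak, broad signal enlarges the denominator of $L$ and hides a strong signal in a tail. Noise can erase the broad signal and expose the strong one.
3. With a fixed $\alpha>0$ or a finite grid, no bound tending to zero with $\delta$ is possible. A curve supported on unused levels has index zero, and pooling can make the index positive.
4. For two classes with a monotone likelihood ratio, $\sigma$ is concave. Lemma 1 then shows that $\xi$ and $\nu$ cannot increase.

### 2.2. Extensions

**Extension to general covariates.** Theorem 2(2) remains valid for any random vector $Y$, with $V(\tau)=\operatorname{Var}\{P(U\le\tau\mid Y)\}$. To see this, apply it to an increasing sequence of finite partitions generating $\sigma(Y)$, and use martingale and dominated convergence. Thus, adding independent noise to a continuous response raises Chatterjee's coefficient to at most $\frac32\xi^{2/3}$.

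**Extension to a noise-proof procedure.** Corollary 1(3) suggests the index $\omega=(6\int\bar\sigma^2)^{1/2}$. Given $n$ independent observations, let $\hat\pi_k$, $\hat F_k$ and $\hat F$ be the usual empirical quantities, and put
$$\hat\sigma(x)^2=\sum_k\hat\pi_k\{\hat F_k(x)-\hat F(x)\}^2.$$
Let $\hat c$ be the least concave majorant of the points $(\hat F(x),\hat\sigma(x))$, and set $\hat\omega=(6\int\hat c^2)^{1/2}$.

**Theorem 4.** *Every noisy copy has $\tilde\omega\le\omega$. The inequality is strict if $X$ and $Y$ are dependent and $\tilde X=X+sZ$ with $s>0$. Moreover, for all $u>0$,*
$$P(|\hat\omega-\omega|>8u)\le2\cdot3^Ke^{-nu^2/2}.$$

Consequently, among $p$ continuous predictors, the rule $\hat\omega_j>8u$ retains all those with $\omega_j>16u$, and none that is independent of $Y$, with probability at least $1-2p\,3^Ke^{-nu^2/2}$.

## 3. Numerical Studies

The following values come from closed-form integrals, not from simulation.

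**Example 1.** Take two equiprobable classes and the location model
$$X=Y+(1+\eta)B+\eta^2Z',\qquad \tilde X=X+\sqrt\eta\,Z,$$
where $B$ is Bernoulli$(1/2)$, $Z'$ is standard normal, and $Y,B,Z',Z$ are independent. Each class is a two-component normal mixture, similar to the bimodal designs of [4].

As $\eta\to0$, the four components of $X$ separate in the class order $1,2,1,2$, while the noise merges the middle two. Thus, $\sigma$ tends to two adjacent tents of height $1/4$, and $\tilde\sigma$ tends to $\min(\tau,1/4,1-\tau)$.

**Table 1.** Limiting population indices in Example 1.

| | $\xi$ | $\nu$ | $L$ | $\max Q$ | $\omega$ |
|---|---|---|---|---|---|
| Predictor | 1/8 | 0.125 | 0.203 | 1/3 | 1/2 |
| Noisy copy | 1/4 | 0.213 | 0.254 | 1/3 | 1/2 |

All three averaged indices prefer the noisy copy, and $\xi$ doubles. By Theorem 2(1), the gain of $1/8$ is the largest possible with two classes. The example also shows that the scale monotonicity in [10] does not extend to the addition of an independent error.

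## 4. Conclusions

A continuous homogeneous compositing rule is protected from noise exactly when it is a nondecreasing function of the hull of the profile. Without this protection, the mean–variance and flat weights obey a two-thirds law for any number of classes, whereas the worst case for self-weighting deteriorates as that number grows.

We have not determined the exact $(\xi,\tilde\xi)$ region for $K\ge3$, the best constant for $\nu$, or the best constants in Theorem 3(1).

## Appendix A. Proof of Main Results

Put $W(\tau)=\sum_k\pi_kG_k(\tau)^2=V(\tau)+\tau^2$ and $\pi_*=\min_k\pi_k$. Each $G_k$ is $1/\pi_k$-Lipschitz, and $W(\tau)\le\min(\tau,\tau^2/\pi_*)$. Using also the reflection $\tau\mapsto1-\tau$, we obtain
$$Q(\tau)\le W(\tau)/\tau\le1,\qquad Q\le4\theta/\pi_*.\tag{A1}$$
For two curves with $\|d_1\|,\|d_2\|\le C\theta$, the profiles satisfy
$$|Q_1-Q_2|\le2C\|d_1-d_2\|.\tag{A2}$$

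**Proof of Lemma 1.** Fix $x$. Given $\varepsilon$, the set $\{y:g(y,\varepsilon)\le x\}$ is a lower half-line, possibly empty or all of $\mathbb R$. Let $T$ be its $F$-probability. Then $\tilde F(x)=ET$ and $\tilde F_k(x)=EG_k(T)$, so
$$\tilde d(ET)=E\,d(T).\tag{A3}$$
Hence $\tilde\sigma(ET)\le E\sigma(T)\le\bar\sigma(ET)$, which proves (1).

For (2), take $X_N=g_N(U)$. Here $g_N$ has slope $1/N$ on the intervals in $\mathcal I$, slope $N$ elsewhere, and an upward jump of size $N$ at each endpoint of these intervals.

If $\tau=(1-t)a+tb$ lies in $(a,b)\in\mathcal I$, choose $x=g_N(a+)+z_t$, where $P(Z\le z_t)=t$. Then $T\to b$ on $\{Z<z_t\}$ and $T\to a$ on $\{Z>z_t\}$. If $\tau$ lies outside the closed intervals, choose $x=g_N(\tau)$, which gives $T\to\tau$.

In both cases, $ET\to\tau$ and $Ed(T)\to d^{\mathcal I}(\tau)$. The curves have a common Lipschitz constant, so they converge uniformly. The profiles converge by (A1) and (A2). □

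An *inscribed polygon* is the least concave majorant $c$ of the restriction of $\sigma$ to a finite grid containing 0 and 1. Its vertices lie on the graph of $\sigma$, and $c\to\bar\sigma$ uniformly as the mesh tends to zero.

**Proof of Theorem 1.** Call $Q$ *regular* if $\sigma$ is Lipschitz and vanishes near both endpoints. Regular functions are dense in $\mathcal Q$. They satisfy $\bar\sigma\le C\theta$, so their hulls lie in $\mathcal Q$. Since $\sqrt\theta$ is concave,
$$\big\|\bar Q_1^{1/2}-\bar Q_2^{1/2}\big\|_\infty\le\big\|Q_1^{1/2}-Q_2^{1/2}\big\|_\infty.$$
Thus, the hull is a continuous map from $\mathcal Q$ to itself.

Lemma 1(1) shows that (c) implies (a), and (a) contains (b). Now assume (b).

For three equiprobable classes, curves take values in a Euclidean plane, which we identify with $\mathbb C$. Any Lipschitz $d:[0,1]\to\mathbb C$ vanishing at both endpoints becomes a valid curve after multiplication by a small constant. For a fixed marginal law of $X$, the map $d\mapsto\tilde d$ in (A3) is linear. By homogeneity,
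$$\Phi(|\tilde d|^2/\theta)\le\Phi(|d|^2/\theta)\tag{A4}$$
for every such $d$ and every continuous marginal law.

Firstly, we show that $\Phi$ is nondecreasing. Let $Q$ be regular, let $\beta:[0,1]\to[0,\pi]$ be Lipschitz, and let $\zeta$ be a periodic triangular wave with range $[-1,1]$. Put
$$d_r(\tau)=\sigma(\tau)e^{i\beta(\tau)\zeta(r\tau)}.$$
Each $d_r$ has profile $Q$. As $r\to\infty$, it converges weak-$*$ in $L^\infty$ to $d_\infty=\sigma\operatorname{sinc}\beta$, where $\operatorname{sinc}\beta=(\sin\beta)/\beta$.

Take $X=NU$, and let $\varphi$ be the normal density. Then (A3) integrates $d_r(u)$ against the kernels $N\varphi(x-Nu)$, $x\in\mathbb R$, which form a relatively compact subset of $L^1(0,1)$. Therefore, $\tilde d_r\to\tilde d_\infty$ uniformly. These curves are all bounded by $\bar\sigma\le C\theta$, so (A2) and (A4) give $\Phi(|\tilde d_\infty|^2/\theta)\le\Phi(Q)$. Letting $N\to\infty$, by Lemma 1(2) with $\mathcal I$ empty, we obtain
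$$\Phi(Q\operatorname{sinc}^2\beta)\le\Phi(Q).$$
By continuity, this holds for all $Q\in\mathcal Q$ and all continuous $\beta$. Given $Q_1\le Q_2$, choose $\beta$ with $\operatorname{sinc}^2\beta=Q_1/(Q_2+\eta)$, and let $\eta\downarrow0$. This gives $\Phi(Q_1)\le\Phi(Q_2)$.

Secondly, let $Q$ be regular and take $d=\sigma$. Pooling the sides of an inscribed polygon $c$ gives $\Phi(c^2/\theta)\le\Phi(Q)$. Refining the grid gives $\Phi(\bar Q)\le\Phi(Q)$, and continuity extends this to all of $\mathcal Q$. Together with monotonicity, it yields $\Phi(\bar Q)=\Phi(Q)$, and hence (c). □

**Proof of Corollary 1.** For (1), choose $\tau_0\in(0,1)$ that is not an atom of $w$. Take $P_n\in\mathcal Q$ with $P_n\le1$, $P_n(\tau_0)=1$ and supports shrinking to $\tau_0$. Put $Q_n=P_n+\beta_n\theta$, where $\beta_n=(\int P_n\,dw)^{1/2}+1/n$. Both rules tend to zero along $Q_n$.

However, $\bar\sigma_n$ dominates a fixed tent with base $[0,1]$. Hence $\int\bar Q_n\,dw$ stays bounded away from zero, and so does $\int\bar Q_n^2dw/\int\bar Q_n\,dw\ge\int\bar Q_n\,dw$. This violates (c).

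For (2), concavity of $\sqrt\theta$ gives $\max\bar Q=\max Q$, so the maximum is noise-proof. Conversely, suppose that $\Phi$ is noise-proof. Let $Q_1$ be regular, with $\max Q_1<\max Q_2$. The function $Q_2(N\tau\bmod1)$ has the same distribution as $Q_2$, and its hull tends to the constant $\max Q_2$ uniformly on compact subsets of $(0,1)$. For large $N$, this hull dominates $Q_1$, so $\Phi(Q_1)\le\Phi(Q_2)$. Continuity and homogeneity now give $\Phi=c\max Q$ with $c\ge0$.

For (3), the stated rule satisfies (c) and is at least $\Phi$. Any noise-proof $\Psi\ge\Phi$ satisfies $\Psi(Q)=\Psi(\bar Q)\ge\Phi(\bar Q)$. □

The quantitative results use two constraints on $V$. The first rests on the same idea as Szegő's inequality for alternating sums. The second is related to the feasibility conditions for reduced-form auctions [14]. We prove both directly.

**Lemma A1.** *Every predictor satisfies the following.*

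*(1) $V(m)\le V(x)+V(y)+2(m-x)(y-m)$ for $x\le m\le y$.*

*(2) $\int(V')^2\le4\int V$.*

*(3) At every $m\in(0,1)$, with $r=\min\{\sigma(m),\theta(m)\}$, we have $\int Q\ge Q(m)r/6$ and $\int Q^2\ge Q(m)^2r/36$.*

**Proof.** Put $A=d(x)$, $D=d(m)$ and $B=d(y)$. Averaging $\{G_k(m)-G_k(x)\}\{G_k(y)-G_k(m)\}\ge0$ over $k$ gives $\langle D-A,D-B\rangle\le(m-x)(y-m)$. Part (1) follows from
$$\|A\|^2+\|B\|^2+2\langle D-A,D-B\rangle=\|D\|^2+\|A+B-D\|^2 .$$

Next, $V'/2=\sum_k\pi_kG_k'd_k$ and $\sum_k\pi_kG_k'=1$ almost everywhere. Hence $(V')^2/4\le\sum_k\pi_kG_k'd_k^2$. Integration proves (2), because $G_k'=1+d_k'$ and $\int d_k^2d_k'=0$.

For $0\le t\le r/2$, part (1) gives $V(m-t)+V(m+t)\ge V(m)/2$, while $\theta(m\pm t)\le\frac32\theta(m)$. Thus, $Q(m-t)+Q(m+t)\ge Q(m)/3$. Integrating this inequality and its square proves (3). □

**Proof of Theorem 2.** We proceed in four steps.

*Step 1: reduction to pairs.* The index of the equiprobable two-class problem with laws $F_k,F_l$ is Lehmann's functional [15],
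$$\xi_{kl}=\tfrac32\int(F_k-F_l)^2dF_k=\tfrac32\int(F_k-F_l)^2dF_l .$$
We have $\sum_l\pi_l(G_k-G_l)^2=d_k^2+V$. Integrate this against $\pi_k\,dG_k$ and sum over $k$. Since $\int d_k^2\,dG_k=\int d_k^2\,d\tau$, the result is
$$\xi=4\sum_{k<l}\pi_k\pi_l\,\xi_{kl}.\tag{A5}$$
The same identity holds for the noisy copy. It therefore suffices to prove (1) for equiprobable classes.

We use the following notation for an inscribed polygon $c$ of height $H$. Side $i$ has horizontal length $\ell_i$ and end heights $a_i\le b_i$. Put
$$\Delta_i=b_i-a_i,\qquad s_i=a_i+b_i,\qquad A_i=(a_i^2+a_ib_i+b_i^2)/3 .$$
Then $\int c^2=\sum\ell_iA_i$, $\sum\Delta_i=2H$ and $\sum\Delta_iA_i=\frac13\sum(b_i^3-a_i^3)=\frac23H^3$.

*Step 2: two equiprobable classes.* The slope of $\psi$ is $(1-2h)/(2h)$ for $h\le1/4$ and $2h/(6h-1)$ for $h\ge1/4$. So $\psi$ is increasing and concave, and $\max\{\psi(x)-x\}=1/8$.

Here $\sigma=|d_1|$ is 1-Lipschitz. Thus, the numbers $e_i=\ell_i-\Delta_i$ are nonnegative and sum to $1-2H$. On side $i$, the Lipschitz bounds from the two ends give
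$$\int\sigma^2\ge\tfrac13(b_i^3-a_i^3)+\tfrac23\{a_i^3-(a_i-e_i/2)_+^3\}.$$
For $\lambda\ge0$, it follows that
$$\int c^2-\lambda\int\sigma^2\le\tfrac23(1-\lambda)H^3+\sum_i\Big[e_iA_i-\tfrac{2\lambda}3\{a_i^3-(a_i-e_i/2)_+^3\}\Big].$$
With the heights fixed, the right side is convex in $(e_i)$. It is therefore largest when a single $e_i$ equals $1-2H$. Write $a$ for the corresponding $a_i$, and replace $b_i$ by $H$. We obtain $6\int c^2-\lambda\xi\le y-\lambda x$, where $0\le a\le H\le1/2$ and
$$x=4\{H^3+a^3-(a+H-\tfrac12)_+^3\},\qquad y=2(a^2+aH+H^2)-4aH(a+H).$$

For fixed $a+H$, both $x$ and $y$ are affine in $aH$. So $(x,y)$ is a convex combination of points with $a=H$, $H=1/2$ or $a=0$. In the first two cases, $y=\psi(x)$.

In the third case, $y=2(x/4)^{2/3}$. For $x\le1/8$, this is at most $x^{2/3}\le\psi(x)$. For $x\ge1/8$, it lies below its tangent $1/6+2x/3$ at $x=1/2$, and this line is the chord of $\psi$ over $[1/8,1/2]$.

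Hence $y\le\psi(x)$ in all cases. For $\xi>0$, choosing $\lambda=\psi'(\xi)$ gives $6\int c^2\le\psi(\xi)$. Refining the grid and applying Lemma 1(1) gives $\tilde\xi\le\psi(\xi)$. The case $\xi=0$ is immediate.

Conversely, take
$$d_1(\tau)=-d_2(\tau)=\max\{0,\ h-|\tau-h|,\ h-|\tau-1+h|\}.$$
Then $\xi=8h^3-\frac12(4h-1)_+^3$. Pooling $(t,1-t)$, for $0\le t\le h$, gives $\tilde\xi\to6t^2-8t^3$. These values fill $[0,\psi(\xi)]$, which proves (1). Letting $h\to0$ shows that the constant and exponent for $\xi$ in (2) are optimal.

*Step 3: the bound for $\xi$ with any $K$.* By (A5) and Step 2, $\tilde\xi\le\xi+1/4$. This is at most $\frac32\xi^{2/3}$ on $[1/8,1]$, by concavity and the endpoint values.

We may therefore assume that $\xi=8h^3$ with $0<h\le1/4$. It suffices to prove $\int c^2\le h^2$ for every nonzero inscribed polygon. Define
$$E_i=\int_{\text{side }i}\Big\{\frac V2+\frac{(V')^2}8\Big\},\qquad R_i=E_i-\tfrac13(b_i^3-a_i^3).$$
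By Lemma A1(2), $\sum E_i\le\frac43h^3$. Call side $i$ *long* if $\ell_i\ge s_i$, and *short* otherwise.

On a long side, let $t$ be the distance from an end of height $a$. Integrating $\{V'(t)+2(a-t)\}^2\ge0$ over $[0,a]$ shows that this part contributes at least $a^3/3$ to $E_i$. The parts at the two ends do not overlap, so
$$R_i\ge\tfrac23a_i^3\qquad\text{on long sides.}\tag{A6}$$

For given end values, the convex functional $E_i$ is minimized when $V''=2$. Dropping the subscripts, this gives
$$E\ge\frac{\ell(s^2+\Delta^2)}8+\frac{s^2\Delta^2}{8\ell}-\frac{\ell^3}{24}=\frac{b^3-a^3}3+\frac{(\ell-\Delta)^2}{\ell}\cdot\frac{3s^2-\ell(\ell+2\Delta)}{24}.$$
If $\ell\le s$, the first expression is at least $\ell(s^2/12+\Delta^2/4)$. Also, $3s^2-\ell(\ell+2\Delta)\ge4as$ and $(\ell-\Delta)^2/\ell\ge(\ell-2\Delta)_+$. Since $A_i=(3s_i^2+\Delta_i^2)/12$, we obtain
$$E_i\ge\tfrac13\ell_iA_i,\qquad R_i\ge\tfrac16a_is_i(\ell_i-2\Delta_i)_+\qquad\text{on short sides.}\tag{A7}$$

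If all sides are short, then $\int c^2\le4h^3\le h^2$. Otherwise, let $a$ be the largest $a_i$ among the long sides, and put
$$A=(a^2+aH+H^2)/3,\qquad h_0^3=(a^3+H^3)/2 .$$
By (A6), $0\le\sum_{\rm short}R_i\le\frac43(h^3-h_0^3)$. Thus, $h_0\le h$, and $h\le1/4$ implies $2\sum_{\rm short}R_i\le h^2-h_0^2$.

Long sides have $A_i\le A$. Short sides have $A_i-A\le a_is_i/3$, because $A\ge b_i^2/3$. By (A7), each short side therefore satisfies
$$\ell_i(A_i-A)\le2\Delta_i(A_i-A)_++2R_i\le2\int_{a_i}^{b_i}(t^2-A)_+dt+2R_i .$$
The intervals $[a_i,b_i]$ cover $[0,H]$ twice, so
$$\int c^2\le A+4\int_0^H(t^2-A)_+dt+h^2-h_0^2 .\tag{A8}$$

Put $m=(H+a)/2$ and $u=(H-a)/2$, so that $A=m^2+u^2/3$. We have $m\le h_0\le1/4$ and $H\le2^{1/3}h_0<1/3$. Hence
$$4\int_0^H(t^2-A)_+dt\le4\int_m^H(t^2-m^2)\,dt=\tfrac43u^2(2m+H)\le\tfrac{10}9u^2 .$$
On the other hand, concavity in $u^2/m^2\in[0,1]$ gives
$$h_0^2=m^2(1+3u^2/m^2)^{2/3}\ge m^2+(4^{2/3}-1)u^2\ge A+\tfrac76u^2 .$$
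Substitution in (A8) proves $\int c^2\le h^2$.

*Step 4: the bound for $\nu$.* By Lemma A1(3), at each level either $\sigma^3\le6\nu\theta$ or $V\le6\nu$. Since $V\le\theta\le1$, both cases give $V\le(6\nu)^{2/3}\theta^{1/3}$. The square root of this bound is concave, so it also bounds $\tilde\sigma$. Therefore,
$$\tilde\nu\le(6\nu)^{2/3}B(1/3,1/3)\le18\nu^{2/3},$$
where $B$ is the beta function.

Finally, take two equiprobable classes and $d_1=(h-|\tau-1/2|)_+$. Then $\nu\asymp h^3$, and pooling the two halves of $(0,1)$ gives $\tilde\nu\asymp h^2$. So the exponent is optimal. □

**Proof of Theorem 3.** *Upper bounds.* Suppose that $L\le\delta$. The Cauchy–Schwarz inequality gives $\int Q^2\le\delta^2$. Since $\sigma\ge\min(Q,\theta)$, Lemma A1(3) gives
$$Q^2\min(Q,\theta)\le36\delta^2 .$$
Together with (A1) and (C1), this shows that $M=\max Q\le\min\{1,C(\kappa\delta^2)^{1/3}\}$. It also shows that $V\le4\delta^{2/3}\theta+6\delta\theta^{1/2}$, whose right side is concave in $\tau$. By Lemma 1(1),
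$$\tilde Q\le M,\qquad \tilde Q\le4\delta^{2/3}+6\delta\theta^{-1/2}.\tag{A9}$$

Fix $\eta\in(0,1)$, put $x=\eta\tilde L/\delta^{2/3}$, and suppose that $x>15$. Let $S=\{\tilde Q\ge\eta\tilde L\}$. By (A9), $\theta\le(12\delta/(\eta\tilde L))^2$ on $S$.

If $S$ meets $(0,1/2]$, let $t$ be its largest point there, and put $w=\tilde W(t)$ and $b=w/(2t)\le1/2$. Since $w\ge\eta\tilde L\theta(t)$ and $t\le2\theta(t)$,
$$\frac bt\ge\frac{\eta\tilde L}{8\theta(t)}\ge\frac{x^3}{1152}>e\Big(\frac x{15}\Big)^3 .$$
For $\tau\ge t$, monotonicity of the $\tilde G_k$ gives
$$\tilde V(\tau)\ge\sum_k\pi_k(\tilde G_k(t)-\tau)_+^2\ge w-2t\tau .$$
Hence
$$\int_0^{1/2}\tilde Q\ge\int_t^b\Big(\frac w\tau-2t\Big)d\tau\ge w\{\log(b/t)-1\}\ge3w\log(x/15).$$
For $\tau\le t$, (A1) gives $\tilde Q(\tau)\le\min(M,w/\tau)$, so $\int_0^t\tilde Q^2\le2Mw$.

The same argument applies on $[1/2,1)$ by reflection. Adding the two bounds gives
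$$\int_S\tilde Q^2\le\frac{2M}{3\log(x/15)}\int\tilde Q .$$
The integral of $\tilde Q^2$ outside $S$ is at most $\eta\tilde L\int\tilde Q$. We conclude that
$$(1-\eta)\tilde L\le\frac{2M}{3\log(x/15)}.\tag{A10}$$

With $\eta=1/2$, either $x\le15$ or $x\log(x/15)\le C\kappa^{1/3}$. In both cases $x\le C'\kappa^{1/3}/\log\kappa$, which is the upper bound in (1).

For (2), we may assume that $\tilde L\ge1/\log(1/\delta)$. Then $3\log(x/15)=(2+o(1))\log(1/\delta)$. Apply (A10) with $M\le1$, and let $\eta\downarrow0$.

*Lower bounds.* Take equiprobable classes, an integer $1\le m\le K/2$, and numbers $0<a\le a_0<1$. Put $\rho=m/K$.

Each class places mass $a$ on $[0,a]$. For $k\le m$, this mass is uniform on $[(k-1)a/K,ka/K]$. For $k>m$, it is uniform on $[\rho a,a]$. Set $d=0$ on $[a,a_0]$. On $[a_0,1]$, set
$$d_k(\tau)=(\rho a^3)^{1/4}z_k\min(\tau-a_0,1-\tau),$$
where the $z_k\in\{-1,0,1\}$ sum to zero and at most one of them vanishes. This is a valid curve.

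On $[0,\rho a]$, we have $a\tau-a^2/(4K)\le W(\tau)\le a\tau$. Therefore,
$$a-\tau-\frac{a^2}{4K\tau}\le Q(\tau)\le a\qquad(0<\tau\le\rho a).\tag{A11}$$
Direct calculation gives
$$Q(\tau)=\frac{\rho(a-\tau)^2}{(1-\rho)\tau(1-\tau)}\le\frac{\rho a^2}{(1-\rho)\tau}\qquad(\rho a\le\tau\le a).\tag{A12}$$
In particular, $Q\ge a/24$ on $[\rho a,3\rho a/2]$. Writing $I_j=\int_0^aQ^j$, we obtain
$$\frac{\rho a^3}{1152}\le I_2\le5\rho a^3,\qquad I_1\le\rho a^2\Big\{1+\frac{\log(1/\rho)}{1-\rho}\Big\}.\tag{A13}$$

The interval $[a_0,1]$ adds at most $\rho a^3$ to $\int Q^2$. It adds at least $c_0(\rho a^3)^{1/2}$ to $\int Q$, where $c_0>0$ depends only on $a_0$. Hence $L\le C_0(\rho a^3)^{1/2}$ for some $C_0=C_0(a_0)\ge3$. Pooling $(a_0,1)$ removes the contribution of this interval, so $\tilde L\to I_2/I_1$.

For (1), choose $a_0=1/2$, $m=\lfloor K/\kappa\rfloor$ and $a=(\kappa\delta^2/C_0^2)^{1/3}<1/2$. Then $1/(2\kappa)\le\rho\le1/\kappa$ and $L\le\delta$. By (A13), $I_2/I_1\ge c\,a/\log\kappa$, as required.

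For (2), fix $a=a_0$ and choose $m=\lfloor K\delta^2/C_0^2\rfloor$. Then $L\le\delta$, $m\to\infty$ and $\log(1/\rho)\sim2\log(1/\delta)$. By (A11) and (A12), $Q(\rho av)/a\to\min(1,1/v)$ for every $v>0$. Fatou's lemma gives $I_2\ge(2-o(1))\rho a^3$, so
$$I_2/I_1\ge\frac{a-o(1)}{\log(1/\delta)}.$$
Letting $a\uparrow1$ completes the proof. □

**Proof of Theorem 4.** Lemma 1(1) gives $\tilde\omega\le\omega$. Under Gaussian noise, the variable $T$ in (A3) is arbitrarily close to zero with positive probability. If $\sigma\not\equiv0$, it follows that $\max\tilde\sigma<\max\sigma$, and hence $\tilde\omega<\omega$.

For the probability bound, we use two published results. For a univariate empirical distribution function, $P(\|\hat F-F\|_\infty>u)\le2e^{-2nu^2}$ [16]. For multinomial frequencies, $E\exp\{t\,\mathrm{KL}(\hat\pi\|\pi)\}\le(1-t/n)^{-(K-1)}$ when $0\le t<n$ [17].

Given the labels, the first result implies $E\exp(n\hat\pi_k\|\hat F_k-F_k\|_\infty^2)\le3$, and the classes are independent. We apply the second with $t=n/2$, noting that $\sum_k(\sqrt{\hat\pi_k}-\sqrt{\pi_k})^2\le\mathrm{KL}(\hat\pi\|\pi)$. By Markov's inequality, outside an event of probability at most $(3^K+2^{K-1}+2)e^{-nu^2/2}\le2\cdot3^Ke^{-nu^2/2}$,
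$$\sum_k\hat\pi_k\|\hat F_k-F_k\|_\infty^2\le u^2,\qquad\sum_k(\sqrt{\hat\pi_k}-\sqrt{\pi_k})^2\le u^2,\qquad\|\hat F-F\|_\infty\le u .$$

Now $\sigma(F(x))$ is the minimum over $t\in[0,1]$ of the Euclidean norm of $(\sqrt{\pi_k}\{F_k(x)-t\})_k$, and the same holds for $\hat\sigma(x)$ with empirical quantities. Hence $|\hat\sigma(x)-\sigma(F(x))|\le2u$.

Let $c^\circ$ be the least concave majorant of the points $(\hat F(x),\sigma(F(x)))$. As in Marshall's lemma, $\|\hat c-c^\circ\|_\infty\le2u$. The functions $c^\circ$ and $\bar\sigma$ have the same maximum $H\le1/2$, and the lengths of their upper level sets differ by at most $2u$. So their squared $L^2$ norms differ by at most $2uH^2$.

By concavity, both norms are at least $H/\sqrt3$, so the norms differ by at most $u$. Therefore, $|\hat\omega-\omega|\le3\sqrt6\,u<8u$. □
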